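\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[authoryear]{natbib}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Saturating Stable Matchings with Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the many-to-many markets in which every stable matching fills all quotas on one side, whatever the strict preferences. Quotas are arbitrary, and the preferences of the other side may be partly known. If that other side has quotas at most two, the condition takes a parity form and can be tested in polynomial time. With quotas of three the problem is coNP-complete. If no preferences are known and the other side has $s$ surplus seats, we give a randomized test for arbitrary quotas that runs in $4^s$ times polynomial time. For unknown preferences we also classify the markets whose stable matchings are always perfect. These results correct and extend a theorem of Maaz on one-to-one markets.
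\end{abstract}

\section{Introduction}

A two-sided market is a bipartite graph with sides $X$ and $Y$, whose edges are the acceptable pairs. Each vertex has a \emph{quota}, the largest number of partners it can take. A \emph{matching} is a set of edges that respects the quotas, and it is \emph{$X$-saturating} if it fills the quota of every vertex in $X$.

For unit quotas, \citet{hall1935} determines when a saturating matching exists, and \citet{gs} show that a stable matching exists for any preferences. \citet{maaz} asks when every stable matching is $X$-saturating for all preferences. His main theorem states that this happens exactly when each $x\in X$ satisfies $|N(N(x))|\le |N(x)|$ or has a neighbor of degree one. This condition is sufficient, but Section~\ref{examples} shows that it is not necessary. The correct condition is that each $x$ has a nonempty $S\subseteq N(x)$ with $|N(S)|\le |S|$. It is due to \citet{lpp}, who use it to describe the bipartite graphs whose maximal matchings all have the same size.

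Earlier work goes past this case in two ways. Hall-type conditions appear in the study of markets where one side's preferences are known and each agent on the other side wants one partner \citep{hi,dv,dhv}. With quotas on both sides, \citet{tt} decide in polynomial time whether all maximal matchings have the same size, provided that all quotas are bounded by a constant. For bounded quotas and unknown preferences, this gives an algorithm for Maaz's question.

Students take several courses and referees read several papers, however, and their quotas need not be small. When is saturation guaranteed if the quotas are \emph{arbitrary}?

Theorem~\ref{main} answers this question, and allows any partial ranking to be known for each vertex of $Y$. If the quotas in $Y$ are at most two, it gives a condition in the style of Tutte's theorem, with no bound on the quotas in $X$. Theorem~\ref{alg} gives a polynomial test in that case. It also gives a randomized fixed-parameter test, where the parameter is the largest quota or, for unknown preferences, just the number of surplus seats. Theorem~\ref{hard} shows that quotas of three in $Y$ make the problem coNP-complete. Lastly, Theorems~\ref{perfect} and~\ref{compat} extend Maaz's two applications to markets with quotas.

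\section{Main result}

Let $G=(X+Y,E)$ be a simple bipartite graph with $m$ edges and integer quotas $1\le b(v)\le \deg(v)$.\footnote{The upper bound loses nothing. A vertex of $X$ whose quota exceeds its degree is never full. In $Y$, such a quota can be lowered to the degree, and an isolated vertex deleted, without changing the stable matchings.} We write $N(\cdot)$ for neighborhoods, $b(S)=\sum_{v\in S}b(v)$, and
\[
p=\max_{x\in X}b(x),\qquad q=\max_{y\in Y}b(y),\qquad s=b(Y)-b(X).
\]
We think of $v$ as owning $b(v)$ \emph{seats}, so $s$ is the surplus of seats in $Y$. The set of partners of $v$ in a matching $M$ is $M(v)$, and $v$ is \emph{full} if $|M(v)|=b(v)$.

Each $y\in Y$ has a strict partial order $\rhd_y$ on $N(y)$, its known \emph{priorities}. The market has \emph{no priorities} if all these orders are empty. A \emph{preference instance} gives each vertex a strict ranking of its neighbors, where the ranking of each $y$ extends $\rhd_y$. An edge outside $M$ \emph{blocks} $M$ if each of its ends either is not full or prefers the other end to one of its partners. A stable matching (SM) has no blocking edge. Every instance has an SM \citep{bb}. Call the market \emph{secure} if every SM is $X$-saturating in every preference instance. The setting of \citet{maaz} is $p=q=1$ with no priorities.

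Fix $x\in X$. Its \emph{rival graph} $H_x$ has sides $X-x$ and $N(x)$, and contains each edge $wy\in E$ between them unless $x\rhd_y w$. Let $\deg_x(w,S)$ be the number of neighbors of $w$ in $S$ in this graph. For $S\subseteq N(x)$ and $U\subseteq X-x$, put
\[
\sigma_x(S,U)=b(S)-\sum_{w\in (X-x)\setminus U}\min\{b(w),\deg_x(w,S)\},
\]
and let $\sigma_x(S)=\sigma_x(S,\emptyset)$. The rivals outside $U$ must leave at least $\sigma_x(S,U)$ seats of $S$ empty.

We consider two conditions on $x$. The first is that for every $T\subseteq N(x)$ with $|T|<b(x)$, there is an $S\subseteq N(x)\setminus T$ with
\begin{equation}\label{c1}
\sigma_x(S)\ \ge\ b(x)-|T|.
\end{equation}
The second is that there are a set $U\subseteq X-x$ and pairwise disjoint sets $S_1,\dots,S_t\subseteq N(x)$ with
\begin{equation}\label{c2}
\sum_{i=1}^t\left\lceil\frac{\sigma_x(S_i,U)}{2}\right\rceil\ \ge\ b(x)+b(U).
\end{equation}

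Let $\tau(x)$ be the least number of vertices of $N(x)$ that are not full in a matching of $H_x$. The first two lemmas show that the worst-case number of partners of $x$ is exactly $\min\{b(x),\tau(x)\}$.

\begin{lemma}\label{lower}
In every preference instance, every SM gives $x$ at least $\min\{b(x),\tau(x)\}$ partners.
\end{lemma}
\begin{proof}
Suppose that $x$ is not full in an SM $M$, and let $y\in N(x)\setminus M(x)$. Since $xy$ does not block, $y$ is full and prefers all its partners to $x$. The edges of $M$ at $y$ therefore lie in $H_x$. So $M\cap E(H_x)$ fills $N(x)\setminus M(x)$, and $\tau(x)\le |M(x)|$.
\end{proof}

\begin{lemma}\label{upper}
In some preference instance, every SM gives $x$ at most $\tau(x)$ partners.
\end{lemma}
\begin{proof}
Let $F$ be a matching of $H_x$ that attains $\tau(x)$. Let each $w\in X-x$ rank $F(w)$ above its other neighbors. Let each $y\in N(x)$ rank its neighbors in $H_x$ above $x$. This is consistent with $\rhd_y$, because the remaining set $\{x\}\cup\{w:x\rhd_y w\}$ is closed downward. Complete the instance in any way.

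Suppose that an SM $M$ contains $xy$, where $y$ is full in $F$. As $x\notin F(y)$, there is some $w\in F(y)\setminus M(y)$, and $y$ prefers $w$ to $x$. If $w$ is full in $M$, then $|M(w)|\ge|F(w)|$ and $y\in F(w)\setminus M(w)$. In that case $w$ has a partner outside $F(w)$, and prefers $y$ to it. So $wy$ blocks $M$ whether or not $w$ is full, a contradiction. Hence all partners of $x$ are among the $\tau(x)$ vertices that $F$ does not fill.
\end{proof}

It remains to decide when $\tau(x)\ge b(x)$. Empty seats are easier to count than vertices that are not full. For $R\subseteq N(x)$, the least number of seats of $R$ left empty by a matching of $H_x$ is
\begin{equation}\label{flow}
\delta_x(R)=\max_{S\subseteq R}\sigma_x(S).
\end{equation}
This is the max-flow min-cut theorem. Join a source to each $y\in R$ with capacity $b(y)$, direct the edges of $H_x$ towards $X-x$ with capacity one, and join each $w$ to a sink with capacity $b(w)$. The cheapest cut whose source side meets $R$ in $S$ has capacity $b(R)-\sigma_x(S)$.

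Let $L$ be the set of seats of $N(x)$, and put
\[
d=\delta_x(N(x)),\qquad k=d-b(x)+1.
\]
Call $J\subseteq L$ \emph{fillable} if some matching of $H_x$ gives each $y\in N(x)$ as many partners as it has seats in $J$. The largest fillable sets have size $|L|-d$. Every fillable set lies in a largest one, since an augmenting path lowers nobody's number of partners. Call $I\subseteq L$ \emph{spare} if it is disjoint from some largest fillable set. Let $Y_I$ be the set of vertices that own a seat in $I$.

\begin{lemma}\label{seats}
If $k\le0$, then $\tau(x)<b(x)$. If $k\ge1$, then $\tau(x)<b(x)$ if and only if some spare set $I$ has $|I|-|Y_I|=k$ and $|I|\le 2k$.
\end{lemma}
\begin{proof}
If a matching fills $N(x)\setminus T$, the seats of $N(x)\setminus T$ lie in a largest fillable set, whose complement $D$ has $Y_D\subseteq T$. Conversely, if $D$ is the complement of a largest fillable set, some matching fills $N(x)\setminus Y_D$. Thus $\tau(x)$ is the minimum of $|Y_D|$ over these complements.

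Write $\varepsilon(I)=|I|-|Y_I|\ge0$. Since $|D|=d$, we have $\tau(x)<b(x)$ if and only if $\varepsilon(D)\ge k$ for some $D$. This settles the case $k\le0$.

Let $k\ge1$. Adding a seat raises $\varepsilon$ by zero or one. So such a $D$ exists if and only if some spare $I$ has $\varepsilon(I)\ge k$. A minimal such $I$ has $\varepsilon(I)=k$ and contains at least two seats of each vertex in $Y_I$. Hence $|Y_I|\le k$ and $|I|\le2k$.
\end{proof}

\begin{lemma}\label{halltype}
We have $\tau(x)\ge b(x)$ if and only if $x$ satisfies condition~\eqref{c1}. If the condition fails, it fails for some $T$ with $|T|\le\max\{k,0\}$.
\end{lemma}
\begin{proof}
Suppose that the condition fails for $T$. By \eqref{flow}, some matching of $H_x$ leaves fewer than $b(x)-|T|$ seats of $N(x)\setminus T$ empty. So $\tau(x)<b(x)$.

Conversely, let $\tau(x)<b(x)$. If $k\le 0$, then $d<b(x)$ and the condition fails for $T=\emptyset$. Otherwise take $I$ from Lemma~\ref{seats} and let $T=Y_I$, so that $|T|=|I|-k\le k$. A largest fillable set disjoint from $I$ shows that
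\[
0\le\delta_x(N(x)\setminus T)\le d-|I|=b(x)-1-|T|.
\]
Hence $|T|<b(x)$ and the condition fails for $T$.
\end{proof}

For condition~\eqref{c2} we use the deficiency form of Tutte's factor theorem. Below, $e(B)$ counts the edges within $B$, including loops, and $e(K,B)$ counts the edges between $K$ and $B$. A loop is one edge and uses two seats.\footnote{The version with loops follows from the one without. Replace a loop at $y$ by a triangle through $y$ and two new vertices of quota one. This raises the maximum by one. Undoing the replacement lowers $\varphi$ by at least one, whether $y$ lies in $A$, in $B$, or in neither.}

\begin{theorem*}[Tutte; see {\citealp[Chapter 33]{schrijver}}]
In any graph $\Gamma$ with quotas $b$, the largest size of a matching is the minimum, over disjoint vertex sets $A$ and $B$, of
\[
\varphi(A,B)=b(A)+e(B)+\sum_K\left\lfloor\frac{b(K)+e(K,B)}2\right\rfloor,
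\]
where $K$ ranges over the components of $\Gamma-A-B$.
\end{theorem*}

The loops in the next proof play the role of the triangles that \citet{acgmm} use to assign students to projects in pairs.

\begin{lemma}\label{parity}
If $q\le2$, then $\tau(x)$ can be computed in polynomial time, and
\[
\tau(x)=\max\left(\sum_{i=1}^t\left\lceil\frac{\sigma_x(S_i,U)}2\right\rceil-b(U)\right),
\]
where the maximum is over $U\subseteq X-x$ and pairwise disjoint $S_1,\dots,S_t\subseteq N(x)$.
\end{lemma}
\begin{proof}
Write $Z=N(x)$. Take a matching that attains $\tau(x)$ and delete its edges at $U$. At most $\tau(x)+b(U)$ vertices of $Z$ are now not full. Each $S_i$ has at least $\sigma_x(S_i,U)$ empty seats, so it contains at least $\lceil\sigma_x(S_i,U)/2\rceil$ of these vertices. Thus $\tau(x)$ is at least the maximum.

For the reverse inequality, form $\Gamma$ from $H_x$ by adding $b(y)-1$ loops at each $y\in Z$. A matching of $\Gamma$ has $b(y)$ edges at $y$ if it fills $y$ with edges of $H_x$, and at most $b(y)-1$ otherwise. In the latter case we can obtain exactly $b(y)-1$ by using only the loop at $y$, if there is one. So the largest size of a matching of $\Gamma$ is $b(Z)-\tau(x)$. This size can be found in polynomial time \citep[Chapter 33]{schrijver}.

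Choose $A,B$ with $\varphi(A,B)=b(Z)-\tau(x)$ and with $B$ as small as possible. Suppose that some $y\in Z$ lies in $B$.
\begin{description}
\item[Case 1: $y$ has a neighbor in $B-y$.] Move $y$ from $B$ to $A$. Then $b(A)$ rises by $b(y)$, and $e(B)$ falls by at least $1+(b(y)-1)$. The components are unchanged and no $e(K,B)$ rises.
\item[Case 2: $y$ has no neighbor in $B-y$.] Let $K_1,\dots,K_j$ be the components adjacent to $y$, where $j\ge0$, and let $n_i=b(K_i)+e(K_i,B)$. Remove $y$ from $B$. These components merge with $y$ into a component $K$ with
\[
b(K)+e(K,B-y)\le b(y)+\sum_i(n_i-1)\le b(y)+2\sum_i\lfloor n_i/2\rfloor.
\]
The sum in $\varphi$ therefore rises by at most $\lfloor b(y)/2\rfloor=b(y)-1$, while $e(B)$ falls by $b(y)-1$.
\end{description}
In both cases $B$ shrinks and $\varphi$ does not rise, a contradiction. Hence $B\subseteq X-x$ and $e(B)=0$.

Let $U=A\setminus Z$, and let $S_K=K\cap Z$ for each component $K$. Every neighbor of $S_K$ in $H_x$ lies in $U$, in $K\setminus Z$ or in $B$. Thus
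\[
\sigma_x(S_K,U)\ge b(S_K)-b(K\setminus Z)-e(K,B)=2b(S_K)-\bigl(b(K)+e(K,B)\bigr).
\]
The sets $S_K$ are disjoint and their union is $Z\setminus A$, so
\begin{align*}
\sum_K\left\lceil\frac{\sigma_x(S_K,U)}2\right\rceil-b(U)
&\ge b(Z\setminus A)-b(U)-\sum_K\left\lfloor\frac{b(K)+e(K,B)}2\right\rfloor\\
&=b(Z)-\varphi(A,B)=\tau(x).\qedhere
\end{align*}
\end{proof}

The lemmas combine into the characterization.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item[(a)] A market with arbitrary quotas and priorities is secure if and only if every $x\in X$ satisfies condition~\eqref{c1}.
\item[(b)] A market with arbitrary quotas and no priorities is secure if and only if it has an $X$-saturating matching and every $x\in X$ satisfies condition~\eqref{c1} restricted to $|T|\le s+1$.
\item[(c)] A market with $q\le2$, arbitrary quotas in $X$ and arbitrary priorities is secure if and only if every $x\in X$ satisfies condition~\eqref{c2}.
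\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lower} and~\ref{upper} and the existence of SMs, the market is secure if and only if $\tau(x)\ge b(x)$ for all $x$. Lemma~\ref{halltype} gives (a), and Lemma~\ref{parity} gives (c).

In (b), necessity follows from (a) and the existence of SMs. For sufficiency, take an $X$-saturating matching and delete its edges at $x$. This leaves $s+b(x)$ empty seats in $Y$. As there are no priorities, the remaining edges at $N(x)$ form a matching of $H_x$. Hence $d\le s+b(x)$, that is,
\begin{equation}\label{ks}
k\le s+1.
\end{equation}
Since $s\ge0$, Lemma~\ref{halltype} shows that the sets with $|T|\le s+1$ suffice.
\end{proof}

\subsection{Equivalent statements}

A designer might be content with one saturating SM in each instance. As in the one-to-one case, this asks no less. Call a matching \emph{maximal} if no edge can be added to it.

\begin{lemma}\label{maximal}
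With no priorities, a matching is stable in some preference instance if and only if it is maximal.
\end{lemma}
\begin{proof}
An edge that can be added is a blocking edge. Conversely, let $M$ be maximal and let every vertex rank its partners in $M$ first. Each edge outside $M$ has a full end, which prefers all its partners to the other end.
\end{proof}

\begin{cor}\label{equiv}
A market is secure if and only if every preference instance has at least one $X$-saturating SM. With no priorities, it is secure if and only if every maximal matching is $X$-saturating.
\end{cor}
\begin{proof}
In a secure market, every instance has an SM and that SM is $X$-saturating. If the market is not secure, then $\tau(x)<b(x)$ for some $x$ by Lemma~\ref{lower}, and Lemma~\ref{upper} gives an instance with no $X$-saturating SM. The second statement follows from Lemma~\ref{maximal}.
\end{proof}

If $p=1$, only $T=\emptyset$ occurs in condition~\eqref{c1}, which then asks for a set $S\subseteq N(x)$ with fewer than $b(S)$ neighbors in $H_x$. If also $q=1$ and there are no priorities, this says that $S$ is nonempty and $|N(S)|\le|S|$. We recover the condition of \citet{lpp}. The two conditions of \citet{maaz} are the cases $S=N(x)$ and $|S|=1$.

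\subsection{Testing the conditions}

A market with $s<0$ is not secure, so assume $s\ge0$. The randomized test below applies known algebraic tools to Lemma~\ref{seats}. The matrix is of the kind used by \citet{gabow}. Searching a truncated linear matroid follows \citet{marx}, and the use of exterior algebra follows \citet{bdh} and \citet{ekw}. The parameter $k$ is analogous to the number of sets saved in a set cover \citep{bfrs}.

\begin{theorem}\label{alg}
Whether a market is secure can be decided
\begin{enumerate}
\item[(a)] in polynomial time if $q\le 2$;
\item[(b)] in time $m^{p+O(1)}$, and in time $m^{s+O(1)}$ if there are no priorities;
\item[(c)] by a randomized algorithm in time $2^{q(p-1)}m^{O(1)}$, and in time $4^s m^{O(1)}$ if there are no priorities.
\end{enumerate}
The randomized algorithm accepts every secure market, and rejects every other market with probability at least $1/2$.
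\end{theorem}
\begin{proof}
First use a maximum flow to check that an $X$-saturating matching exists, and reject if none does. Part (a) follows from Lemma~\ref{parity}. For (b), try every set $T$ in Theorem~\ref{main}(a) or (b), using \eqref{flow}.

For (c), treat each $x$ in turn and compute $d$ and $k$. If $k\le0$, reject. If $d>q(b(x)-1)$, then $\tau(x)\ge d/q>b(x)-1$, so go on to the next $x$. Otherwise, by Lemma~\ref{seats}, we must decide whether some spare $I$ has $|I|=r$ and $|Y_I|=r-k$, for some $r$ with $k<r\le\min\{2k,d\}$. Here $r\le q(p-1)$, and with no priorities $r\le2s+2$ by \eqref{ks}. It is therefore enough to handle one value of $r$ in time $2^rm^{O(1)}$. We work over a prime field $\mathbb F$ with $8m<|\mathbb F|\le16m$.

\emph{A matrix for the fillable sets.} Let $\mathbf A_1$ have a row for each seat of $X-x$ and a column for each edge of $H_x$. Let $\mathbf A_2$ have a row for each edge of $H_x$ and a column for each seat in $L$. In both, an entry is a new indeterminate if the owner of the seat is an end of the edge, and zero otherwise. Put $\mathbf A=\mathbf A_1\mathbf A_2$. For a row set $R$ and a column set $J$ of equal size, the Cauchy--Binet formula gives
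\[
\det\mathbf A[R,J]=\sum_{|F|=|J|}\det\mathbf A_1[R,F]\,\det\mathbf A_2[F,J].
\]
Terms with different edge sets $F$ share no monomial. The term of $F$ is nonzero exactly when every vertex meets as many edges of $F$ as it has seats in $R\cup J$. So the columns $J$ of $\mathbf A$ are independent if and only if $J$ is fillable, and $\mathbf A$ has rank $|L|-d$.

\emph{A matrix for the spare sets.} Substitute independent uniform elements of $\mathbb F$ for the indeterminates, obtaining $\bar{\mathbf A}$. If the rank drops, end this trial without rejecting. Otherwise, let the rows of a $d\times|L|$ matrix $\mathbf B$ form a basis of the kernel of $\bar{\mathbf A}$. Projecting the kernel onto the coordinates $I$ shows that
\[
\operatorname{rank}\mathbf B_I=d-\bigl(|L|-|I|-\operatorname{rank}\bar{\mathbf A}_{L\setminus I}\bigr),
\]
where subscripts select columns. So the columns of $\mathbf B_I$ are independent if and only if $\bar{\mathbf A}_{L\setminus I}$ has rank $|L|-d$. This can happen only if $I$ is spare. For a fixed spare $I$, this rank is witnessed in $\mathbf A_{L\setminus I}$ by a nonzero minor of degree at most $2m$. By the Schwartz--Zippel lemma, the minor vanishes with probability at most $2m/|\mathbb F|<1/4$.

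\emph{The search.} Choose an $r\times d$ matrix $\mathbf C$ and scalars $t_a$, $a\in L$, uniformly and independently, and put $v_a=t_a\mathbf C\mathbf B_a\in\mathbb F^r$. Order $L$ so that the seats of each vertex are consecutive, and let
\[
\Phi=\sum_{|I|=r,\ |Y_I|=r-k}\det(v_a:a\in I).
\]
Reject if $\Phi\ne0$. Different sets $I$ give different monomials in the $t_a$. So $\Phi$ is a nonzero polynomial in the $t_a$ and the entries of $\mathbf C$ exactly when one of these sets $I$ is independent in $\mathbf B$. A rejection is therefore always correct. The degree is $2r\le2m$, so a nonzero $\Phi$ evaluates to zero with probability less than $1/4$. If a suitable spare set exists, we thus reject with probability at least $1/2$.

Finally, in the exterior algebra of $\mathbb F^r$ with a commuting variable $z$, the number $\Phi$ is the coefficient of $z^{r-k}e_1\wedge\dots\wedge e_r$ in the ordered product
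\[
\bigwedge_{y\in N(x)}\Bigl(1-z+z\bigwedge_{a\text{ a seat of }y}(1+v_a)\Bigr).
\]
Evaluate it from left to right, multiplying by one factor $1+v_a$ at a time. Each such step takes $O(r2^r)$ field operations for each of at most $m+1$ powers of $z$, which gives the required time. We accept if no trial rejects.
\end{proof}

The next theorem shows that the restrictions above cannot simply be dropped, under the usual complexity assumptions. \citet{acgmm} find the same threshold between two and three for matchings with lower quotas, and the reduction below is similar in spirit to theirs.

\begin{theorem}\label{hard}
The following hold even if all vertices of $X$ but one have quota one.
\begin{enumerate}
\item[(a)] With $q\le3$ and no priorities, deciding whether a market is secure is coNP-complete. An algorithm with running time $2^{o(p+s)}m^{O(1)}$ would refute the Exponential Time Hypothesis (in its randomized form, if the algorithm is randomized).
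\item[(b)] With $q$ unrestricted and no priorities, deciding whether a market is not secure is W[2]-hard for the parameter $p$.
\item[(c)] With priorities, the problem is coNP-complete for $q\le3$ and $s=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
A preference instance with an SM that is not $X$-saturating certifies a negative answer, so the problem is in coNP.

Let $\mathcal C$ be a family of nonempty sets with union $\Omega$, and let $1\le\ell\le|\mathcal C|$. Put in $Y$ each $C\in\mathcal C$, with quota $|C|$, and each $\omega\in\Omega$, with quota one. Put in $X$ a vertex $x^*$ of quota $\ell+1$ adjacent to all of these. For each pair $\omega\in C$, put in $X$ a vertex $w_{\omega,C}$ of quota one. It is adjacent to $\omega$, to $C$, and to a new vertex of degree and quota one. This last neighbor ensures $\tau(w_{\omega,C})\ge1$. So the market is secure if and only if $\tau(x^*)>\ell$.

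We claim that $\tau(x^*)$ is the least number of sets that cover $\Omega$. Given a cover, match each $\omega$ to some $w_{\omega,C}$ with $C$ in the cover, and match each $C$ outside the cover to all its vertices $w_{\omega,C}$. In $N(x^*)$, only the sets of the cover are not full. Conversely, let $T\subseteq N(x^*)$ consist of the vertices that are not full in some matching of $H_{x^*}$. Each element $\omega\notin T$ is matched to some $w_{\omega,C}$. Then $C\in T$, because $C$ has just $|C|$ neighbors in $H_{x^*}$. Replacing each element in $T$ by a set that contains it gives a cover of size at most $|T|$. This proves the claim.

Part (b) follows, since $p=\ell+1$ and Set Cover is W[2]-hard for the parameter $\ell$ \citep{df}. For (a), use Vertex Cover in $n$-vertex graphs of maximum degree three, so that $|C|\le3$ and $m,p,s=O(n)$. That problem is NP-complete \citep{gjs}, and has no $2^{o(n)}$ algorithm under the hypothesis \citep{ipz,js}.

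For (c), the market in (a) has $s=\sum_C|C|+|\Omega|-\ell-1\ge0$. Add $s$ vertices of quota one to $X$, each adjacent to all of $Y$, and let every $y$ give its old neighbors priority over the new ones. The surplus becomes zero. The rival graphs of the old vertices gain no edges. Each new vertex has $\tau\ge1$, as its rivals have total quota $b(Y)-1$. So the answer is unchanged.
\end{proof}

Thus, unless NP equals coNP, no condition with short, efficiently checkable certificates can extend Theorem~\ref{main}(c) to $q=3$. Moreover, the markets in (a) have $X$-saturating matchings, so by Corollary~\ref{equiv} they are secure exactly when all their maximal matchings have the same size. The problem of \citet{tt} is therefore coNP-complete even for bipartite graphs in which at most one quota exceeds three.

\section{Applications}

There are no priorities in this section.

\subsection{Demonstrative examples}\label{examples}

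\emph{The condition of \citet{maaz} is not necessary.} Take unit quotas. Join $x_1,x_2$ to both of $y_1,y_2$, join $x_3,x_4$ to both of $y_3,y_4$, and join $y_5$ to all four $x_i$. No vertex has degree one, and $|N(N(x_i))|=4>3=|N(x_i)|$ for every $i$. Yet the market is secure, since $S=\{y_1,y_2\}$ or $S=\{y_3,y_4\}$ satisfies condition~\eqref{c1} for each $x_i$. The faulty step is in Lemma~2 of that paper, which asserts that every competitor of $x$ is matched into $N(x)$.

\emph{Parity matters.} Let $x$ have quota four and six neighbors of quota two. Let it have six rivals of quota one, each with its own extra neighbor of degree one. If $H_x$ consists of two 6-cycles, then $N(x)$ splits into two triples with $\sigma_x=3$. Condition~\eqref{c2} reads $2+2\ge4$, and the market is secure. If $H_x$ is one 12-cycle, the rivals can fill every second neighbor of $x$, and the market is not secure. The two markets have the same degrees and quotas.

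\emph{The bound $s+1$ is sharp for every $s\ge0$.} Take the complete bipartite graph with three vertices of quota $s+2$ in $X$ and $2s+3$ vertices of quota two in $Y$. Its surplus is $s$. It has an $X$-saturating matching, since each $x$ can omit $s+1$ neighbors so that every $y$ is omitted at least once. For $|T|\le s+1$ we have $\delta_x(Y\setminus T)=2(s+1-|T|)$. So condition~\eqref{c1} holds for $|T|\le s$ and fails for $|T|=s+1$.

\subsection{Perfect matchings}

A matching is \emph{perfect} if every vertex is full. For unit quotas, the connected markets whose SMs are always perfect are the balanced complete ones \citep{maaz}. In terms of maximal matchings, this is the bipartite case of a theorem of \citet{sumner}. With arbitrary quotas there are exactly two families.

\begin{theorem}\label{perfect}
Let $G$ be connected, with no priorities. Every SM is perfect in every preference instance if and only if at least one of the following holds:
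\begin{enumerate}
\item[(i)] $b(v)=\deg(v)$ for every vertex $v$;
\item[(ii)] $G$ is complete bipartite, $b(X)=b(Y)$, and $p=1$ or $q=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{maximal}, the property says that every maximal matching is perfect. Under (i), the only maximal matching is $E$, which is perfect. Under (ii), a matching that is not perfect has a vertex on each side that is not full. One of the two has no partner, so the edge between them can be added.

Conversely, suppose that every matching extends to a perfect one and that (i) fails. For every perfect matching $M$,
\begin{equation}\label{swap}
uv\in E\setminus M,\quad u'\in M(u),\quad v'\in M(v)\quad\Longrightarrow\quad u'v'\in E\setminus M.
\end{equation}
Indeed, $u'$ and $v'$ are the only vertices that are not full in $M-uu'-vv'+uv$. So $u'v'$ is an edge outside this matching. It is neither $uu'$ nor $vv'$, because $uv\notin M$.

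Call the components of $(X+Y,M)$ the \emph{pieces} of $M$. Suppose that $uv\in E\setminus M$, with $u$ in a piece $C$ and $v$ in a piece $C'$, possibly the same. Let $c\in C$ and $c'\in C'$ lie on opposite sides. Walks in $M$ from $u$ to $c$ and from $v$ to $c'$ have lengths of the same parity. We can make the lengths equal by going back and forth along an edge. Applying \eqref{swap} at each step gives $cc'\in E\setminus M$. Every piece contains an edge of $M$, so $C\ne C'$. We have shown:
\begin{enumerate}
\item[($\alpha$)] an edge of $G$ with both ends in one piece belongs to $M$;
\item[($\beta$)] if two pieces are joined by an edge, then all possible edges between them are present.
\end{enumerate}

Suppose that some edge $xy$ has $b(x),b(y)\ge2$. Take a perfect $M$ containing it, in a piece $C$. Since (i) fails, $M\ne E$, so ($\alpha$) shows that $C$ is not the only piece. By connectedness, $C$ is joined to another piece $C'$. Pick an edge $x'y'\in M$ in $C'$. By ($\beta$), both $xy'$ and $x'y$ are edges.

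The path $y'xyx'$ is a matching. A perfect extension of it contains $x'y'$ by ($\alpha$), so $b(y')\ge2$. Hence the edges of $M$ at $x'$, together with $xy'$ and $xy$, also form a matching. In a perfect extension of this matching, $x'$ and $y$ lie in one piece. But the edge $x'y$ is not used, as $x'$ was already full. This contradicts ($\alpha$).

So every edge has an end of quota one. Given a path $u'uvv'$ in $G$, extend $\{uu',vv'\}$ to a perfect matching. It cannot contain $uv$, so $u'v'\in E$ by \eqref{swap}. No two vertices are therefore at distance three, and the connected graph $G$ is complete bipartite. As every edge has an end of quota one, $p=1$ or $q=1$. Finally, $b(X)=b(Y)$ because a perfect matching exists.
\end{proof}

A disconnected market has the property exactly when each of its components does.

\subsection{Matching with compatibility constraints}

Following \citet{maazpapa} and \citet{maaz}, let $X$ be a union of classes $A_1,\dots,A_n$, which may overlap, and let $Y$ be partitioned into $B_1,\dots,B_n$. The edges are all the pairs in the sets $A_i\times B_i$. Each $A_i$ has a member that lies in no other class. For unit quotas, \citet{maaz} shows that the market is secure exactly when $|B_i|\ge|A_i|$ for all $i$. With larger quotas on both sides, each class needs a reserve of seats.

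\begin{theorem}\label{compat}
In this model, let every quota in $X$ equal $p$, let every quota in $Y$ equal $q$, and let $|A_i|>q$ for all $i$. The market is secure if and only if
\[
q|B_i|-p|A_i|\ \ge\ (p-1)(q-1)\qquad\text{for all }i.
\]
\end{theorem}
\begin{proof}
Put $j_i=|B_i|-p+1$. A vertex that lies only in $A_i$ has degree $|B_i|\ge p$, so $1\le j_i\le|B_i|$. The stated inequality is equivalent to $qj_i>p(|A_i|-1)$.

Suppose that it holds, and let $x\in A_i$. The vertices of $A_i-x$ have total quota less than $qj_i$, so they fill at most $j_i-1=|B_i|-p$ vertices of $B_i$. Hence $\tau(x)\ge p$, and Lemma~\ref{lower} shows that $x$ is full in every SM.

Suppose that it fails for $i$, and let $x$ lie only in $A_i$. List the seats of $j_i$ vertices of $B_i$, one vertex after another, and deal them cyclically to $A_i-x$. Nobody receives two seats of one vertex, since $|A_i|-1\ge q$. Nobody receives more than $p$ seats, since $qj_i\le p(|A_i|-1)$. So $\tau(x)\le|B_i|-j_i=p-1$, and by Lemma~\ref{upper} the market is not secure.
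\end{proof}

\begin{thebibliography}{99}

\bibitem[Arulselvan et~al.(2018)]{acgmm}
A.~Arulselvan, \'A.~Cseh, M.~Gro\ss, D.~F. Manlove, and J.~Matuschke. Matchings with lower quotas: algorithms and complexity. \emph{Algorithmica}, 80:185--208, 2018.

\bibitem[Ba\"iou and Balinski(2000)]{bb}
M.~Ba\"iou and M.~Balinski. Many-to-many matching: stable polyandrous polygamy (or polygamous polyandry). \emph{Discrete Applied Mathematics}, 101:1--12, 2000.

\bibitem[Basavaraju et~al.(2016)]{bfrs}
M.~Basavaraju, M.~C. Francis, M.~S. Ramanujan, and S.~Saurabh. Partially polynomial kernels for set cover and test cover. \emph{SIAM Journal on Discrete Mathematics}, 30, 2016.

\bibitem[Brand et~al.(2018)]{bdh}
C.~Brand, H.~Dell, and T.~Husfeldt. Extensor-coding. In \emph{Proceedings of STOC}, 2018.

\bibitem[Decerf et~al.(2024)]{dhv}
B.~Decerf, G.~Haeringer, and M.~Van der Linden. Incontestable assignments. Working paper, 2024.

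\bibitem[Decerf and Van der Linden(2021)]{dv}
B.~Decerf and M.~Van der Linden. Manipulability in school choice. \emph{Journal of Economic Theory}, 197, 2021.

\bibitem[Downey and Fellows(1999)]{df}
R.~G. Downey and M.~R. Fellows. \emph{Parameterized Complexity}. Springer, 1999.

\bibitem[Eiben et~al.(2024)]{ekw}
E.~Eiben, T.~Koana, and M.~Wahlstr\"om. Determinantal sieving. In \emph{Proceedings of SODA}, 2024.

\bibitem[Gabow and Sankowski(2013)]{gabow}
H.~N. Gabow and P.~Sankowski. Algebraic algorithms for $b$-matching, shortest undirected paths, and $f$-factors. arXiv:1304.6740, 2013.

\bibitem[Gale and Shapley(1962)]{gs}
D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69:9--15, 1962.

\bibitem[Garey et~al.(1976)]{gjs}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1:237--267, 1976.

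\bibitem[Haeringer and Iehl\'e(2019)]{hi}
G.~Haeringer and V.~Iehl\'e. Two-sided matching with (almost) one-sided preferences. \emph{American Economic Journal: Microeconomics}, 11(3):155--190, 2019.

\bibitem[Hall(1935)]{hall1935}
P.~Hall. On representatives of subsets. \emph{Journal of the London Mathematical Society}, 10:26--30, 1935.

\bibitem[Impagliazzo et~al.(2001)]{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem[Johnson and Szegedy(1999)]{js}
D.~S. Johnson and M.~Szegedy. What are the least tractable instances of max independent set? In \emph{Proceedings of SODA}, 1999.

\bibitem[Lesk et~al.(1984)]{lpp}
M.~Lesk, M.~D. Plummer, and W.~R. Pulleyblank. Equi-matchable graphs. In \emph{Graph Theory and Combinatorics}, pages 239--254. Academic Press, 1984.

\bibitem[Maaz(2020)]{maaz}
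M.~Maaz. Saturating stable matchings. arXiv:2011.06046, 2020.

\bibitem[Maaz and Papanastasiou(2020)]{maazpapa}
M.~Maaz and A.~Papanastasiou. Matching with compatibility constraints: the case of the Canadian medical residency match. \emph{Journal of Mechanism and Institution Design}, pages 99--117, 2020.

\bibitem[Marx(2009)]{marx}
D.~Marx. A parameterized view on matroid optimization problems. \emph{Theoretical Computer Science}, 410:4471--4479, 2009.

\bibitem[Schrijver(2003)]{schrijver}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[Sumner(1979)]{sumner}
D.~P. Sumner. Randomly matchable graphs. \emph{Journal of Graph Theory}, 3:183--186, 1979.

\bibitem[Tankus and Tarsi(2009)]{tt}
D.~Tankus and M.~Tarsi. Greedily constructing maximal partial $f$-factors. \emph{Discrete Mathematics}, 309, 2009.

\end{thebibliography}

\end{document}
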